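\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{On the power series expansion of a two-class retrial system with weighted fair orbit queues: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dimitriou's expansion, in powers of the weight $\xi$, of the stationary generating function of a stable batch arrival retrial system with two weighted fair orbit queues. One drift computation shows that the probability of empty orbits does not depend on $\xi$. The balance equation then becomes a linear fixed point equation, and the expansion is its geometric series. Assuming only finite means, we obtain uniform convergence for $|z_1|\le r<1$, $|z_2|\le1$ and $\xi$ below an explicit threshold depending on $r$. The coefficients are the known ones, up to misprints that we correct. If batch sizes and service times have an exponential moment, one threshold serves the whole closed unit bidisk. An example shows that finite means do not suffice for this.\\
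\textbf{Keywords} Retrial system, Weighted fair orbit queues, Power series expansion, Neumann series, Structured batch arrivals.
\end{abstract}

\section{Introduction}
This paper concerns a single server retrial system in which blocked jobs of two types wait in separate orbit queues. While both orbits are occupied, their retrial rates are scaled by the weights $\xi$ and $1-\xi$. At $\xi=0$ the second orbit has priority, and the probability generating function (pgf) $\Pi$ of the orbit lengths can be found explicitly. The main theorem of Dimitriou \cite[Theorem 1]{dim} states that, for a stable system with arbitrarily distributed service times, $\Pi$ has a power series expansion at $\xi=0$ whose coefficients follow recursively from the priority solution. Our purpose is to prove this theorem by elementary means.

\paragraph{Applications}
The model was proposed for relay-assisted wireless networks and for bandwidth sharing \cite{dim}. There one computes with finitely many terms of the series, so the bound on the remainder that comes with our proof may be of use.

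\paragraph{Contribution and related work}
Coupled queues are classically solved through boundary value problems \cite{fay,bv}. The expansion in the weight, with its recursion, was introduced for generalized processor sharing by Walraevens, van Leeuwaarden and Boxma \cite{walr}, and was adapted to the present model in \cite{dim}. The argument of \cite{dim} takes stability from the classification of random walks in the quarter plane. For analyticity in $\xi$ it refers to \cite{walr} and to an appendix, written for exponential service times, which applies the implicit function theorem in Banach spaces and has to show that a derivative is a homeomorphism. It then equates powers of $\xi$, and determines one unknown constant per order from the normalization at $(1,1)$, where its formulas are indeterminate. The later paper \cite{tandem} treats analyticity in the same way, and we know of no simpler published argument.

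We find the constant first. A linear function of the orbit lengths has the same drift at all nonzero states, whatever $\xi$ is, and this gives stability and $\Pi(0,0)$ together. We then apply the kernel substitution of \cite{walr,dim} once, to $\Pi$ itself, and obtain
\[
\Pi=V_0+\theta\,\cK\Pi ,
\]
where $\theta$ is a M\"obius function of $\xi$, and $V_0$ and the linear operator $\cK$ do not depend on $\xi$. Since no normalization remains to be done, we may keep away from $(1,1)$ and work on $|z_1|\le r<1$, $|z_2|\le 1$. There the maximum principle shows that $\cK$ is bounded. For small $\xi$, iteration gives the convergence, the coefficients and the remainder at once.

The tools are standard. The drift criterion is Foster's \cite{fos}, and the empty probability is also computed ahead of the expansion, by another method, for the tandem queue in \cite{tandem}. Geometric series for perturbed Markov chains go back to Schweitzer \cite{sch}. The versions for infinite state spaces in \cite{hh,aan} rely on geometric ergodicity conditions, which finite means do not provide.

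Section \ref{model} fixes the notation, and Section \ref{gen} contains the entire proof of the main theorem. The remaining parts are complements. Section \ref{exp} deduces the continuous time expansion for exponential service times, and Section \ref{perf} treats moments under light tails. Appendix \ref{app} deals with the circle $|z_1|=1$ and shows that, in general, the range of $\xi$ must depend on $z_1$.

\section{The model}\label{model}
Batches arrive in a Poisson stream of rate $\lambda>0$. The numbers of jobs of types 1 and 2 in a batch have joint pgf $G(z_1,z_2)$, with $G(0,0)=0$, and means $\bar g_1,\bar g_2\in(0,\infty)$. The system operates by the following rules.
\begin{enumerate}
\item A batch that finds the server idle puts one of its jobs into service. If it contains both types, type $k$ is chosen with probability $p_k$, where $p_1+p_2=1$.
\item Every other arriving job of type $k$ joins orbit $k$.
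\item When only orbit $k$ is occupied, it retries at rate $\mu_k^*>0$. When both are occupied, the rates are $\xi\mu_1^*$ and $(1-\xi)\mu_2^*$, where $0\le\xi\le1$. A retrial that finds the server idle moves one job into service.
\item Service times are i.i.d., with Laplace--Stieltjes transform $\beta^*$ and mean $\bar b\in(0,\infty)$.
\end{enumerate}
The jobs that arrive during one service have pgf and means
\[
\beta(z_1,z_2)=\beta^*(\lambda-\lambda G(z_1,z_2)),\qquad a_k=\lambda\bar g_k\bar b .
\]
For a batch that finds the server idle, let $q_k$ be the probability that the job entering service has type $k$. Thus $q_1=1-q_2=p_1+p_2G(1,0)-p_1G(0,1)$. The rest of the batch has means $d_k=\bar g_k-q_k$ and pgf
\[
R(z_1,z_2)=\frac{G(z_1,0)}{z_1}+\frac{G(0,z_2)}{z_2}
+\Big(\frac{p_1}{z_1}+\frac{p_2}{z_2}\Big)\big[G(z_1,z_2)-G(z_1,0)-G(0,z_2)\big].
\]
We put $\bar g=\bar g_1+\bar g_2$, $a=a_1+a_2$, $\ell_k=\lambda/\mu_k^*$, $c_k=\lambda+\mu_k^*$, $\kappa=c_1/c_2$, and
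\[
\rho=a+\sum_{k=1}^2\ell_k(d_k+aq_k).
\]
This is the load in \cite[Lemma 1]{dim}, as one sees from $aq_1=a_1+d_2a_1-d_1a_2$ and the symmetric identity. The stability condition is $\rho<1$.

\section{The case of arbitrarily distributed service times}\label{gen}
Let $X_n=(N_{1,n},N_{2,n})$ be the orbit lengths just after the $n$th departure. The next service is started by a new batch or by a retrial, whichever comes first. Hence the step $X_{n+1}-X_n$ has generating function $h_0$ at the origin, and $h_k$ when only orbit $k$ is occupied, where
\[
h_0=R\beta,\qquad h_k=\frac{(\lambda R+\mu_k^*/z_k)\,\beta}{c_k},\quad k=1,2.
\]
When both orbits are occupied, the step is a mixture of the last two, with generating function
\[
\frac{\xi c_1h_1+(1-\xi)c_2h_2}{\xi c_1+(1-\xi)c_2}=\theta h_1+(1-\theta)h_2,
\qquad \theta=\frac{\kappa\xi}{1-(1-\kappa)\xi}.
\]

\begin{lemma}\label{drift}
If $\rho<1$, then for every $\xi\in[0,1]$ the chain has a unique stationary distribution $(\pi_{i,j})$, and $\pi_{0,0}=(1-\rho)/\bar g$.
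\end{lemma}
\begin{proof}
Let $u=1-\ell_1d_1-\ell_2d_2\ge1-\rho>0$, $w_k=u+\bar g\ell_k$ and $W_n=w_1N_{1,n}+w_2N_{2,n}$. From $d_1+d_2=\bar g-1$ and $\bar ga_k=a(d_k+q_k)$ we get
\[
w_1d_1+w_2d_2=\bar g-u,\qquad w_1a_1+w_2a_2=u+\rho-1 .
\]
So the mean increment of $W$ is $\rho-1+\bar g$ under $h_0$. Under $h_k$, $k=1,2$, it is
\begin{equation}\label{dr}
u+\rho-1+\frac{\lambda(\bar g-u)-\mu_k^*w_k}{c_k}=\rho-1 .
\end{equation}
Thus $W\ge0$ has drift $\rho-1<0$ at every nonzero state. By Foster's criterion the origin is reached in finite mean time from every state, itself included, so there is a unique stationary distribution. Under it, $E[\min(W_1,t)-\min(W_0,t)]=0$ for every $t$. The integrand is dominated by the integrable variable $|W_1-W_0|$. Letting $t\to\infty$ gives $\rho-1+\bar g\pi_{0,0}=0$.
\end{proof}

From now on $\rho<1$, and $\Pi=\Pi(z_1,z_2;\xi)=\sum\pi_{i,j}z_1^iz_2^j$. For a function $f$ write
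\[
f^\circ=f(z_1,z_2)-f(z_1,0)-f(0,z_2)+f(0,0).
\]
The balance equations say that
\begin{equation}\label{bal}
\Pi=h_0\pi_{0,0}+h_1[\Pi(z_1,0)-\pi_{0,0}]+h_2[\Pi(0,z_2)-\pi_{0,0}]
+[\theta h_1+(1-\theta)h_2]\,\Pi^\circ .
\end{equation}
Subtracting $h_2\Pi$ and multiplying by $c_2z_2$, we obtain
\begin{equation}\label{fe}
U\,\Pi=S\,[\Pi(z_1,0)+\theta\,\Pi^\circ]+T_0\,\pi_{0,0},
\end{equation}
where
\[
U=c_2z_2(1-h_2),\qquad S=c_2z_2(h_1-h_2),\qquad T_0=c_2z_2(h_0-h_1).
\]
The functions $U$, $z_1S$ and $z_1T_0$ are power series in $z_1,z_2$, and they do not involve $\xi$.

\subsection{Main result}
For a pair $\sigma=(\sigma_1,\sigma_2)$ of positive radii, let $D_\sigma=\{|z_1|\le\sigma_1,\ |z_2|\le\sigma_2\}$. Let $\cA_\sigma$ be the space of functions continuous on $D_\sigma$ and analytic inside, with the maximum norm. We call $\sigma$ \emph{admissible} if the series $R$ and $\beta$ converge at $\sigma$ and $h_2(\sigma)<1$. The case to keep in mind is $\sigma=(r,1)$ with $0<r<1$. It is always admissible, because $h_2(r,1)\le\beta(r,1)<1$.

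\begin{lemma}\label{op}
Let $\sigma$ be admissible. For $|z_1|\le\sigma_1$, the function $U(z_1,\cdot)$ has exactly one zero $Y(z_1)$ in $|z_2|\le\sigma_2$. The function $Y$ is continuous, and analytic for $|z_1|<\sigma_1$. The formulas
\[
\cK f=\frac{S}{U}\,\Delta f,\qquad
\Delta f=f(z_1,z_2)-f(z_1,Y(z_1))-f(0,z_2)+f(0,Y(z_1))
\]
define a linear operator $\cK$ on $\cA_\sigma$, of norm at most
$C_\sigma=4\,\dfrac{h_1(\sigma)+h_2(\sigma)}{1-h_2(\sigma)}$.
\end{lemma}
\begin{proof}
The power series $z_2h_2$ has nonnegative coefficients, so $|z_2h_2|\le\sigma_2h_2(\sigma)<|z_2|$ for $|z_1|\le\sigma_1$, $|z_2|=\sigma_2$. The inequality $|z_2h_2|<|z_2|$ persists on slightly smaller circles. By Rouch\'e's theorem, $U=c_2(z_2-z_2h_2)$ has exactly one zero, which is simple and interior. The formula $Y=\frac1{2\pi i}\oint z_2\,(\partial_{z_2}U/U)\,dz_2$ gives its regularity.

Let $f\in\cA_\sigma$. Then $\Delta f\in\cA_\sigma$ vanishes at $z_1=0$, so $S\Delta f=(z_1S)(\Delta f/z_1)\in\cA_\sigma$. This function vanishes at $z_2=Y(z_1)$, so $\cK f$ is analytic in $z_2$ for each $z_1$. Cauchy's formula on $|z_2|=\sigma_2$, where $U\neq0$, now shows that $\cK f\in\cA_\sigma$. By the maximum principle its norm is attained on the torus $|z_1|=\sigma_1$, $|z_2|=\sigma_2$. There $|\Delta f|\le4\|f\|$ and $|S/U|=|h_1-h_2|/|1-h_2|\le C_\sigma/4$.
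\end{proof}

We abbreviate $f^Y=f(z_1,Y(z_1))$ and set
\[
G_0=(1-\kappa)U+\kappa S,\qquad T_1=\kappa S-(1-\kappa)T_0,\qquad
\xi_\sigma=\frac1{|1-\kappa|+\kappa C_\sigma}.
\]

\begin{theorem}\label{main}
Let $\rho<1$, $0<r<1$ and $\sigma=(r,1)$. For every weight $\xi<\xi_\sigma$,
\[
\Pi(z_1,z_2;\xi)=\sum_{m=0}^\infty V_m(z_1,z_2)\,\xi^m\qquad\text{uniformly on }D_\sigma ,
\]
and the remainder after the term $m=n$ is at most $2(\xi/\xi_\sigma)^n$ in modulus. The coefficients are
\begin{equation}\label{rec}
V_0=\frac{1-\rho}{\bar g_1+\bar g_2}\cdot\frac{T_0S^Y-S\,T_0^Y}{U\,S^Y},\qquad
V_{m+1}=\frac{Q_m}{U\,S^Y},\quad m\ge0,
\end{equation}
where the singularities of the quotients are removable and
\begin{align*}
Q_m={}&G_0S^YV_m-G_0^YS\,V_m^Y-\kappa SS^Y\,[V_m(0,z_2)-V_m(0,Y(z_1))]\\
&+V_m(0,0)\,[T_1S^Y-S\,T_1^Y].
\end{align*}
The same holds for any admissible $\sigma$ such that $\Pi(\sigma;\xi)<\infty$ for all $\xi$, with $\|\Pi-V_0\|$ in place of the factor $2$.
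\end{theorem}

\begin{proof}
In either case $\Pi\in\cA_\sigma$ for all $\xi$.

\emph{Step 1: the fixed point equation.} The analytic function $z_1S^Y$ takes the value $\mu_1^*Y(0)\beta(0,Y(0))/\kappa$ at $z_1=0$. Here $Y(0)\ne0$, since $U(0,0)=-\mu_2^*\beta^*(\lambda)\neq0$. Then $\beta(0,Y(0))\ne0$ as well, since $U=0$ reads $c_2z_2=(\lambda z_2R+\mu_2^*)\beta$. So $S^Y$ has only isolated zeros in $0<|z_1|<\sigma_1$. Away from them, putting $z_2=Y(z_1)$ in \eqref{fe} gives
\[
\Pi(z_1,0)=-\theta\,(\Pi^\circ)^Y-\pi_{0,0}\,T_0^Y/S^Y .
\]
Insert this in \eqref{fe}, and use $\Pi^\circ-(\Pi^\circ)^Y=\Delta\Pi$ and Lemma \ref{drift}. On a dense subset of $D_\sigma$ we get
\begin{equation}\label{fix}
\Pi=V_0+\theta\,\cK\Pi ,
\end{equation}
with $V_0$ as in \eqref{rec}. The case $\xi=0$ shows that $V_0$ extends to $\Pi(\cdot\,;0)\in\cA_\sigma$. By continuity, \eqref{fix} holds in $\cA_\sigma$.

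\emph{Step 2: iteration.} Let $\cM=(1-\kappa)I+\kappa\cK$, so that $\|\cM\|\le1/\xi_\sigma$, and define
\begin{equation}\label{closed}
V_m=\kappa\,\cM^{m-1}\cK V_0,\qquad m\ge1 .
\end{equation}
Multiplied by $1-(1-\kappa)\xi$, equation \eqref{fix} becomes $\Pi-V_0=\xi V_1+\xi\cM(\Pi-V_0)$. Hence
\[
\Pi-\sum_{m=0}^nV_m\xi^m=\xi^n\cM^n(\Pi-V_0).
\]
This proves the convergence and the bound, as $\|\Pi-V_0\|\le2$ when $\sigma=(r,1)$.

\emph{Step 3: the coefficients \eqref{closed} satisfy \eqref{rec}.} Insert the definitions of $G_0$ and $T_1$ in $Q_m$. Since $U^Y=0$, we have $G_0^Y=\kappa S^Y$, and therefore
\[
\frac{Q_m}{U\,S^Y}=\cM V_m-(1-\kappa)\frac{V_m(0,0)}{\pi_{0,0}}\,V_0 .
\]
As $\Pi(0,0;\xi)$ is constant, $V_0(0,0)=\pi_{0,0}$ and $V_m(0,0)=0$ for $m\ge1$. In both cases the right side is $V_{m+1}$.
\end{proof}

\begin{remark}
Theorem \ref{main} is \cite[Theorem 1]{dim}, with the range of convergence made explicit and with misprints corrected. In the notation of that paper, $L=\lambda z_1z_2R$ and $Y_0=Y$. Our $U$, $S$ and $G_0$ expand to the expressions printed there. The functions $T_0=c_2\mu_1^*(L-\lambda z_2)\beta/(\lambda c_1z_1)$ and $T_1$ are printed with misplaced brackets. The third term of $Q_m$ is printed with the factor $(\lambda+\mu_1^*)/(\lambda+\mu_1^*)$ in place of $-\kappa$. The value $-\kappa$ is the one dictated by equation (5) of \cite{dim}, in which $\Pi(0,z_2)$ has the coefficient $-\kappa\xi z_1S$.
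\end{remark}

\section{The case of exponentially distributed service times}\label{exp}
Let the service rate be $\mu$. Denote by $p_{i,j}(n)$ the time-stationary probability of orbit lengths $(i,j)$ with $n\in\{0,1\}$ jobs in service, and let $H^{(n)}=\sum p_{i,j}(n)z_1^iz_2^j$. Put $F=\mu_1^*z_2(1-\beta/z_1)$.

\begin{theorem}\label{cont}
Let $\rho<1$ and let the service times be exponential. Then $H^{(1)}=(\lambda\bar g/\mu)\Pi$. For $\sigma$ and $\xi$ as in Theorem \ref{main}, $H^{(0)}=\sum_mV_m^{(0)}\xi^m$ uniformly on $D_\sigma$, where
\[
V_0^{(0)}=(1-\rho)\,\frac{F\,G_0^Y-G_0F^Y}{U\,G_0^Y},\qquad
V_{m+1}^{(0)}=\frac{G_0}{U}\,\Delta V_m^{(0)} .
\]
\end{theorem}
\begin{proof}
Departures occur at rate $\lambda\bar g$. Counting those that leave $(i,j)$ behind gives
\[
\lambda\bar g\,\pi_{i,j}=\mu\,p_{i,j}(1)=\gamma_{i,j}\,p_{i,j}(0).
\]
Here $\gamma_{i,j}$ is the rate of leaving the idle state. It equals $\lambda$ at the origin, $c_k$ when only orbit $k$ is occupied, and $c_2(1-(1-\kappa)\xi)$ otherwise. This identifies $H^{(1)}$ and gives $H^{(0)}(0,0)=1-\rho$. It also shows that $H^{(0)}$ inherits an expansion from $\Pi$, because $|1-\kappa|\xi<1$. Substituting for $\pi_{i,j}$ in \eqref{bal} yields
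\[
U H^{(0)}=G_0\,[H^{(0)}(z_1,0)+\xi\,(H^{(0)})^\circ]+(1-\rho)F .
\]
As $G_0^Y=\kappa S^Y$, the elimination of Step 1 gives $H^{(0)}=V_0^{(0)}+\xi\,(G_0/U)\Delta H^{(0)}$. It remains to compare powers of $\xi$.
\end{proof}

This recovers the expansions of \cite[Theorem 2]{dim}, with the constant $1-\rho$ found in the proof given there. (The statement there has an extra factor $1/\bar g$.) Two independent streams of single arrivals are covered by taking $G=(\lambda_1z_1+\lambda_2z_2)/\lambda$ in Theorems \ref{main} and \ref{cont}.

\section{Performance metrics}\label{perf}
Moments are computed by differentiating the series at $(1,1)$. For light tails this is justified by another choice of $\sigma$.

\begin{corollary}\label{light}
Let $\rho<1$, and suppose that the batch size and the service time each have a finite exponential moment. Then Theorem \ref{main} applies to some $\sigma$ with $\sigma_1,\sigma_2>1$. For $\xi<\xi_\sigma$ the expansion therefore holds uniformly on a neighbourhood of the closed unit bidisk, and the mean orbit lengths at departures are
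\[
E(N_k)=\sum_{m=0}^\infty\frac{\partial V_m}{\partial z_k}(1,1)\,\xi^m,\qquad k=1,2.
\]
\end{corollary}
\begin{proof}
Take $\sigma=(e^{tw_1},e^{tw_2})$ with $t>0$ small. Then $R$ and $\beta$ converge at $\sigma$, and \eqref{dr} gives $h_k(\sigma)=1-(1-\rho)t+o(t)$ for $k=1,2$. Hence $\gamma=\max(h_1(\sigma),h_2(\sigma))<1$ and $\sigma$ is admissible. Moreover $Ee^{tW_{n+1}}\le\gamma Ee^{tW_n}+h_0(\sigma)$, so $Ee^{tW_n}$ stays bounded when $X_0=(0,0)$. Averaging over $n$ and applying Fatou's lemma gives $\Pi(\sigma;\xi)<\infty$ for every $\xi$. Finally, a uniformly convergent series of analytic functions may be differentiated termwise at an interior point.
\end{proof}

\section{Conclusion}
For a stable system, the expansion of $\Pi$ near $\xi=0$ on $|z_1|\le r<1$, $|z_2|\le1$ rests on two facts. The probability of empty orbits does not depend on $\xi$, and the priority kernel $U$ has no zero on the torus $|z_1|=r$, $|z_2|=1$. The first makes the balance equation a fixed point equation, and the second makes its operator bounded. The threshold $\xi_\sigma$ is only a lower bound for the radius of convergence, which we have not determined.

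\appendix
\section{On the expansion near $|z_1|=1$}\label{app}
Nothing in this appendix is used above. We first show that, with finite means only, the expansion also holds at each point of the closed unit bidisk whenever $q_1>0$, and so whenever $p_1>0$.

\begin{proposition}\label{circle}
Let $\rho<1$ and $|x|=1$, and suppose that $x=1$ or $q_1>0$. Then $U(x,\cdot)$ has exactly one zero $Y(x)$ in $|z_2|\le1$. For $\xi$ below a positive threshold depending on $x$, the expansion with coefficients $V_0=\Pi(\cdot\,;0)$ and \eqref{closed} holds at $z_1=x$, uniformly in $|z_2|\le1$.
\end{proposition}
\begin{proof}
Let $\cA$ be the space of functions continuous on $|z_2|\le1$ and analytic inside. We claim that the zero is unique and that $f\mapsto(S/U)(x,\cdot)\,[f-f(Y(x))]$ is a bounded operator on $\cA$.

Let $x\ne1$. If $h_2(x,z_2)=1$ with $|z_2|=1$, then $x^{i}z_2^{j}=1$ for every step $(i,j)$ of positive probability under $h_2$. As $q_1>0$, these steps include $(0,-1)$, $(m_1,m_2-1)$ and $(m_1-1,m_2)$ for some batch $(m_1,m_2)$. This forces $z_2=x=1$, a contradiction. So $U(x,\cdot)$ has no zero on the unit circle. By Rouch\'e's theorem it has one simple zero inside, as does $U(tx,\cdot)$ for $t<1$ close to $1$. The maximum principle gives the claim.

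Let $x=1$. By \eqref{dr}, the pgf $\phi(z_2)=z_2h_2(1,z_2)$ has mean $\nu<1$. The series $(1-\phi)/(1-z_2)$ has nonnegative coefficients with sum $\nu$. Therefore
\begin{equation}\label{one}
\frac{U(1,z_2)}{z_2-1}=c_2\Big(1-\frac{1-\phi(z_2)}{1-z_2}\Big)
\end{equation}
lies in $\cA$ and has real part at least $c_2(1-\nu)$. Also $S(1,z_2)/(z_2-1)\in\cA$, since $S(1,\cdot)/c_2$ is a difference of two pgfs with finite means. So $Y(1)=1$ and $(S/U)(1,\cdot)\in\cA$, which gives the claim.

Uniqueness of the zero implies $Y(tx)\to Y(x)$ as $t\uparrow1$. Hence the identity $U(\Pi-V_0)=\theta S\Delta\Pi$ extends to $z_1=x$. Consider the functions on $D_{(1/2,1)}\cup\{z_1=x,\ |z_2|\le1\}$ whose two restrictions lie in $\cA_{(1/2,1)}$ and $\cA$. By Lemma \ref{op}, and by the claim applied to $f(x,\cdot)-f(0,\cdot)$, the operator $\cK$ is bounded on this space. Equation \eqref{fix} holds in it, and Step 2 applies unchanged.
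\end{proof}

The next example has $q_1=0$. It shows that Proposition \ref{circle} can fail in that case. It also shows that, under the hypotheses of Theorem \ref{main}, there need not be one interval of weights that serves all points of the open unit bidisk.

\begin{proposition}
Let $G=\frac12(z_1^2+z_1^4)z_2$, $p_2=1$ and $\mu_1^*=\mu_2^*=\mu^*$. Let the service time have finite mean and infinite variance, and let $\lambda$ be so small that $\rho<1$. Given $\varepsilon\in(0,1)$, for all real $x\ge-1$ close enough to $-1$, no power series in $\xi$ converges to $\Pi(x,0;\xi)$ throughout $[0,\varepsilon)$.
\end{proposition}
\begin{proof}
Here $\kappa=1$, $\theta=\xi$ and $R=R(z_1)=\frac12(z_1^2+z_1^4)$. For $\xi=0$ every transition preserves $N_1\ge2N_2$, so $V_0$ converges at the admissible pair $\sigma=(1/2,2)$. By Lemma \ref{op}, $\sum\xi^m\cK^mV_0$ converges in $\cA_\sigma$ for small complex $\xi$. We are free to decrease $\varepsilon$. By Theorem \ref{main} we may thus assume that $\Pi(0,y;\xi)$, for $|y|\le1$ and $0\le\xi<\varepsilon$, is the restriction of a function $B(\xi,y)$ analytic in $|\xi|<\varepsilon$, $|y|<2$.

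Suppose that a power series $A(\xi)$ converges to $\Pi(x,0;\xi)$ on $[0,\varepsilon)$. Put
\[
\Theta(y)=\frac{U(x,y)}{S(x,y)},\qquad
\Phi(\xi,y)=(1-\xi)A(\xi)-\xi B(\xi,y)+\pi_{0,0}\Big[\xi+\frac{y\,(xR(x)-1)}{y-x}\Big].
\]
The last fraction is $T_0/S$. So \eqref{fe} gives $\Phi(\Theta(y),y)=0$ whenever $0<y\le1$ and $0\le\Theta(y)<\varepsilon$.

The derivative $\partial_y\Phi$ does not involve $A$, and it tends to $-\pi_{0,0}/2$ as $(x,\xi,y)\to(-1,0,1)$. For $x=-1$ and $0<y\le1$ we have $S=-\mu^*(1+y)\beta<0$ and $U(-1,y)=U(1,y)$. By \eqref{one}, $\Theta$ is then positive on $(0,1)$ and zero at $1$. Write $y^*=1/R(x)\ge1$. By continuity we can fix $y_0<1$ such that, for all $x\ge-1$ close to $-1$,
\[
\Theta(y_0)>0,\qquad\text{and}\qquad |\Theta(y)|<\varepsilon,\quad
(\partial_y\Phi)(\Theta(y),y)\ne0\quad\text{for }y_0\le y\le y^* .
\]
The identity $\Phi(\Theta(y),y)=0$ holds near $y_0$. It extends by analyticity to $[y_0,y^*)$, where $G(x,y)<1$, and by continuity to $y^*$.

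Near $(\Theta(y^*),y^*)$ the zeros of $\Phi$ form the graph $y=\eta(\xi)$ of an analytic function. Thus $\eta(\Theta(y))=y$ for $y\le y^*$ close to $y^*$. Since $\bar b<\infty$, $\Theta$ has a finite left derivative at $y^*$, and so $\eta'(\Theta(y^*))\ne0$. Hence $\Theta=\eta^{-1}$ continues analytically past $y^*$. But the definition of $\Theta$ says that
\[
\frac{\lambda+\mu^*}{\beta^*(\lambda-\lambda R(x)y)}
=\lambda R(x)+\mu^*\Big(\frac{\Theta(y)}{x}+\frac{1-\Theta(y)}{y}\Big).
\]
So $\beta^*$ continues analytically to a neighbourhood of $0$, which contradicts the infinite variance.
\end{proof}

\begin{thebibliography}{9}
\bibitem{aan} E. Altman, K. E. Avrachenkov, R. N\'u\~nez-Queija. Perturbation analysis for denumerable Markov chains with application to queueing models. \emph{Adv. Appl. Probab.} 36 (2004), 839--853.
\bibitem{bv} J. W. Cohen, O. J. Boxma. \emph{Boundary Value Problems in Queueing System Analysis}. North-Holland, Amsterdam, 1983.
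\bibitem{dim} I. Dimitriou. On the power series approximations of a structured batch arrival two-class retrial system with weighted fair orbit queues. arXiv:1806.02033, 2018.
\bibitem{tandem} I. Dimitriou. Stationary analysis of a tandem queue with coupled processors subject to global breakdowns. arXiv:1903.02797, 2019.
\bibitem{fay} G. Fayolle, R. Iasnogorodski. Two coupled processors: the reduction to a Riemann--Hilbert problem. \emph{Z. Wahrsch. Verw. Gebiete} 47 (1979), 325--351.
\bibitem{fos} F. G. Foster. On the stochastic matrices associated with certain queuing processes. \emph{Ann. Math. Statist.} 24 (1953), 355--360.
\bibitem{hh} B. Heidergott, A. Hordijk. Taylor series expansions for stationary Markov chains. \emph{Adv. Appl. Probab.} 35 (2003), 1046--1070.
\bibitem{sch} P. J. Schweitzer. Perturbation theory and finite Markov chains. \emph{J. Appl. Probab.} 5 (1968), 401--413.
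\bibitem{walr} J. Walraevens, J. S. H. van Leeuwaarden, O. J. Boxma. Power series approximations for two-class generalized processor sharing systems. \emph{Queueing Systems} 66 (2010), 107--130.
\end{thebibliography}

\end{document}
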